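\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\supp}{supp}

\title{Beyond Rows and Columns: The Price of Product Orders\\ in Two-Sided Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sided GPTQ rounds an $m\times n$ weight matrix under a Kronecker-factored Hessian $A\otimes B$.
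Fast implementations such as FastKron visit the entries in an order induced by one order of the rows and one order of the columns.
We ask how much distortion this restriction costs, compared with the best of all $(mn)!$ orders.
The act-order and min-pivot heuristics lose nothing from it.
Nevertheless, the worst-case loss is a factor $\Theta(\min(m,n))$, even when rows and columns are permuted optimally.
For factors of condition number $\kappa$ and large dimension it is $\kappa$ up to logarithmic factors, and for $q$ factors of size $n$ it is $\Theta_q(n^{q-1})$.
The examples encode a monotone circuit in $A$ and its dual circuit in $B$.
On them, FastKron improves on round-to-nearest by only a constant factor, while a scheme with $\Oh(mn)$ work gains a factor proportional to the dimension.
Random rotations remove most of the loss: for $\kappa\le\min(m,n)^{3/2}$, its expectation drops to $\Oh(\log^3\kappa)$ for all spectra.
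\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a weight matrix $W\in\R^{m\times n}$ is to be replaced by an integer matrix $V$, and that the error is measured by $D_{A,B}=\lVert B^{1/2}(V-W)A^{1/2}\rVert_F^2$ for positive definite $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$.
The GPTQ algorithm \citep{frantar2023optq}, run with the Hessian $A\otimes B$, rounds one entry at a time and passes each rounding error on to the remaining entries.
This two-sided method underlies BoA \citep{kim2025} and YAQA \citep{tseng2026}.
FastKron \citep{fastkron} and GPTQ-2D \citep{gptq2d} carry it out with $\Oh(mn(m+n))$ work in $\Oh(m+n)$ sequential steps.

The speedup rests on the fact that the triangular factor of $A\otimes B$ is the Kronecker product of the triangular factors of $A$ and $B$.
This is a property of the order in which the entries are visited.
It holds for \emph{product orders}, which respect one order of the rows and one order of the columns.
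\citet{fastkron} show that the column-major, anti-diagonal and recursive schedules of this kind all give the same output.
But there are only $m!\,n!$ choices of row and column orders, and the distortion of GPTQ is known to depend on the order \citep{chen2026geometry}.
Can one of the other orders of the $mn$ entries do better?

Let $\Gamma(A,B)\ge1$ be the distortion of the best product order divided by that of the best order.
We call it the \emph{price of product orders}.
There are reasons to expect $\Gamma=1$.
This holds for one-sided GPTQ, where $B=I_m$.
Also, the two standard ordering heuristics return product orders even when they are run on the full matrix $A\otimes B$ (Proposition~\ref{prop:greedy}).

\textbf{Contributions.}
We show that the price can be very large and identify its worst-case growth; see Table~\ref{tab:results}.
\begin{enumerate}
\item We prove $\Gamma(A,B)\le\min(m,n)$, and we attain this bound up to an absolute constant for all $m,n$.
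The same construction shows that the elementary bound $\Gamma\le\kappa$ in terms of the condition number is tight up to $\log^2\kappa$ (Theorem~\ref{thm:main}).
We also determine the worst case, up to a constant, for any fixed number of Kronecker factors (Theorem~\ref{thm:many}).
\item We prove that random rotation of both factors reduces the expected price to $\Oh(\log^3\kappa)$ (Theorem~\ref{thm:rotated}).
The competing order may be chosen after the rotations are known.
\end{enumerate}

\begin{table}[h]
\caption{Worst-case price of product orders. Constant factors are omitted, and $q$ is fixed. The last row is an expectation over the rotations.}
\label{tab:results}
\begin{center}
\begin{tabular}{@{}lcc@{}}
\hline
Factors & Lower bound & Upper bound\\
\hline
Arbitrary $A,B$ & $\min(m,n)$ & $\min(m,n)$\\
Condition number $\kappa\le\min(m,n)$ & $\kappa/\log^2\kappa$ & $\kappa$\\
$q$ factors of size $n$ & $n^{q-1}$ & $n^{q-1}$\\
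Randomly rotated, $\kappa\le\min(m,n)^{3/2}$ & $1$ & $\log^3\kappa$\\
\hline
\end{tabular}
\end{center}
\end{table}

\textit{Earlier work.}
\citet{chee2023} express the distortion of GPTQ as a sum of Cholesky pivots and introduce random rotations in this setting.
\citet{chen2026geometry} study the order for a single factor and propose the min-pivot rule, which is the sorted QR decomposition of \citet{wubben2001}.
The standard lower bound on the distortion of every order comes from the determinant.
\citet{li2026} shows that GPTQ can exceed that bound by a factor of order $\kappa/\log^2\kappa$ even after a random rotation, so our second result needs a different lower bound.
In the language of prediction, we ask for the best way to scan a Gaussian array with separable covariance.
For stationary Gaussian fields, \citet{merhav2003} show that the raster scan is asymptotically optimal.
We know of no earlier comparison of product orders with arbitrary orders for general $A\otimes B$, and of no earlier example with $\Gamma>1$.

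\section{The Price of Product Orders}
\label{sec:price}

\subsection{Notation and Conventions}
\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $H_S$ for a principal submatrix, and $\kappa(H)$ for the condition number.
Logarithms are natural.
The letters $c,C$ denote positive constants that may change from line to line.

For a positive definite $H$, an index $\nu$, and a set $S\not\ni\nu$ of indices, define the \emph{pivot}
\begin{equation}
\label{eq:pivot}
p_H(\nu\mid S)=\min\{x^THx : x_\nu=1,\ \supp x\subseteq S\cup\{\nu\}\}=\frac{\det H_{S\cup\{\nu\}}}{\det H_S}.
\end{equation}
A feasible $x$ is a \emph{test vector}, and $x^THx$ is its \emph{cost}.
If $H$ is the Gram matrix of some vectors, the pivot is the squared distance from vector $\nu$ to the span of those in $S$.
For an order $\pi$ of the indices, set
\begin{equation*}
T_\pi(H)=\sum_\nu p_H(\nu\mid\text{predecessors of $\nu$ in $\pi$}),\qquad\qquad \tau(H)=\min_\pi T_\pi(H).
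\end{equation*}
By \eqref{eq:pivot}, pivots can only decrease when $S$ grows.
Moreover, $\tau$ is monotone in the semidefinite order, additive over the blocks of a block-diagonal matrix, and satisfies $\tau(H+H')\ge\tau(H)+\tau(H')$.

\begin{algorithm}[h]
\caption{Error propagation along an order}
\label{alg:propagate}
\begin{algorithmic}
\State {\bfseries Input:} a real vector $w$, an order $\pi$, a test vector $x^\nu$ for each index $\nu$ given its predecessors
\For{$\nu$ from last to first in $\pi$}
\State $\Delta_\nu\gets\mathrm{round}(w_\nu)-w_\nu$
\State $w\gets w+\Delta_\nu x^\nu$
\EndFor
\State {\bfseries Output:} $w$ (now an integer vector)
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:propagate} relates these quantities to quantization, following \citet{chee2023}.
Note that rounding runs through $\pi$ backwards.
The total error is $\sum_\nu\Delta_\nu x^\nu$.
If the input is uniformly distributed modulo the integer grid, the $\Delta_\nu$ are independent and uniform on $[-\frac12,\frac12]$.
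The mean distortion is then $\frac1{12}$ times the total cost of the test vectors.
GPTQ is the case where each $x^\nu$ attains the minimum in \eqref{eq:pivot}.
These minimizers are $H$-orthogonal, so GPTQ has mean distortion $T_\pi(H)/12$ and worst-case distortion $T_\pi(H)/4$.
Our results apply to both.

As in \citet{fastkron}, the grid is fixed and there is no clipping.
Fixed row and column scales can be absorbed into $A$ and $B$.
With waterfilling scales and entropy coding \citep{waterkron}, the high-rate distortion depends only on the determinant, and the question of order does not arise.

\subsection{Product Orders: What FastKron Can Reach}
\label{sec:product}

The indices of $A\otimes B$ are the \emph{cells} $(i,j)$, with row $i\in[m]$ and column $j\in[n]$.
The statements of this subsection are proved in Appendix~\ref{app:product}.

\begin{lemma}
\label{lem:rectangle}
Let $I\subseteq[m]\setminus\{i\}$ and $J\subseteq[n]\setminus\{j\}$, and let $S$ be a set of cells not containing $(i,j)$.
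\begin{enumerate}
\item[(a)] If $S$ contains all other cells of $(I\cup\{i\})\times(J\cup\{j\})$, then
$p_{A\otimes B}((i,j)\mid S)\le p_A(j\mid J)\,p_B(i\mid I)$.
\item[(b)] If each cell of $S$ has its row in $I$ or its column in $J$, the reverse inequality holds.
\end{enumerate}
\end{lemma}

An order of the cells is a \emph{product order} if, after relabeling rows and columns, it lists $(i',j')$ no later than $(i,j)$ whenever $i'\le i$ and $j'\le j$.
These are the orders realized by permuting the rows and columns of $W$ and calling FastKron.
Both parts of Lemma~\ref{lem:rectangle} apply to them, so the pivot of $(i,j)$ is $p_A(j\mid[j-1])\,p_B(i\mid[i-1])$.
The best product order therefore has pivot sum $\tau(A)\tau(B)$, and
\begin{equation*}
\Gamma(A,B)=\frac{\tau(A)\,\tau(B)}{\tau(A\otimes B)}.
\end{equation*}

In our convention, \emph{act-order} sorts the indices by increasing diagonal entry.
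\emph{Min-pivot} repeatedly appends an index of smallest pivot given those already chosen.

\begin{proposition}
\label{prop:greedy}
With suitable tie-breaking, min-pivot on $A\otimes B$ returns a product order formed from min-pivot orders of $A$ and $B$.
The same holds for act-order.
\end{proposition}

So FastKron can reproduce both heuristics exactly, and neither of them can reveal that $\Gamma>1$.
The next result limits what any other order can gain.

\begin{proposition}
\label{prop:upper}
All positive definite $A,B$ satisfy $\Gamma(A,B)\le\min\{m,n,\kappa(A),\kappa(B)\}$.
\end{proposition}

The following three subsections show that this bound is essentially attained.

\subsection{Rule Systems: A Product Generated by Its Diagonal}
\label{sec:rules}

We first solve a combinatorial version of the problem, in which every pivot is $0$ or $1$.
A \emph{rule system} $\Sigma$ consists of a finite set $X$ and rules $R\to g$, where $\emptyset\ne R\subseteq X$ and $g\in X\setminus R$.
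Such a rule derives $g$ once all elements of $R$ are known.
A \emph{key} is a set from which all of $X$ can be derived, as in database theory \citep{lucchesi1978}.
Let $\key(\Sigma)$ be the smallest size of a key.
The system has \emph{width} at most $b$ if $|R|\le b$ for every rule and each element occurs in at most $b$ rules.

The product $\Sigma_1\times\dots\times\Sigma_q$ has ground set $X_1\times\dots\times X_q$.
Its rules apply a rule of some $\Sigma_a$ in coordinate $a$ while holding the other coordinates fixed.
A product of keys is a key of the product, and this is the analogue of a product order.
Covering problems can have better solutions in a product than the product of the best solutions \citep{mceliece1971}.
We need an extreme form of this effect.

\begin{lemma}
\label{lem:rules}
For each $q\ge2$ there is an integer $b$ with the following property.
Given powers of four $N_1,\dots,N_q\ge4$, there are rule systems $\Sigma_a$ of width at most $b$, on at most $bN_a$ elements, such that
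\begin{equation*}
\key(\Sigma_a)\ge\frac{N_a}{8q}\quad\text{for all }a,\qquad\qquad \key(\Sigma_1\times\dots\times\Sigma_q)\le\max_aN_a.
\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{app:rules}.
For $q=2$ and $N_1=N_2=N$, the idea is as follows.
Suppose that $g$ is the AND of $g_1,g_2$ in the first system and $h$ is the OR of $h_1,h_2$ in the second.
From the pairs $(g_1,h_1)$ and $(g_2,h_2)$, the OR rules give $(g_1,h)$ and $(g_2,h)$, and the AND rule then gives $(g,h)$.
The mixed pairs $(g_1,h_2)$ and $(g_2,h_1)$ are never needed.
Thus a monotone circuit and its dual can be evaluated together along matching pairs of gates.
This pairing is familiar from the games of \citet{karchmer1990}.

We give each of $N$ points $g$ a majority circuit with inputs $\varphi_1(g),\dots,\varphi_d(g)$.
The maps $\varphi_i$ form an expander, so in either system alone a small set derives little.
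They are also chosen so that every long composition of them is constant.
Following the inputs of any pair of points therefore leads to the diagonal, and the $N$ diagonal pairs form a key of the product.

\subsection{Encoding: From Rules to Hessians}
\label{sec:encoding}

Fix an integer $k\ge2$ and $0<\eta\le1$, and put $\rho=\eta^{-1/(2k)}$ and $\theta=\eta\rho^2=\eta^{1-1/k}$.
Given a rule system $\Sigma$, let $M$ be the matrix with rows indexed by $X$ and with columns
\begin{equation*}
z_x=e_x\quad(x\in X),\qquad\qquad u_{r,t}=\sum_{x\in R}e_x+\rho^{t-k}e_g\quad(r=(R\to g),\ 1\le t<k).
\end{equation*}
Define $A(\Sigma)=M^TM+\eta I$.
The columns $u_{r,t}$ have large pivots while part of $R$ is unknown.
Once $R$ is known, they expose the direction $e_g$ in geometrically increasing amounts, each with a pivot of order $\theta$.
Longer chains bring $\theta$ closer to the eigenvalue floor $\eta$, which improves the dependence on the condition number.
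Appendix~\ref{app:encoding} proves the following.

\begin{lemma}
\label{lem:encoding}
Let $\Sigma_1,\dots,\Sigma_q$ have width at most $b$, and suppose $k\theta\le1$.
Then $A(\Sigma_a)$ has size at most $bk|X_a|$ and spectrum in $[\eta,Ck]$, and
\begin{align*}
\tau(A(\Sigma_a))&\ge\key(\Sigma_a),\\
\tau\big(A(\Sigma_1)\otimes\dots\otimes A(\Sigma_q)\big)&\le2^q\key(\Sigma_1\times\dots\times\Sigma_q)+Ck\theta\prod_a|X_a|.
\end{align*}
The last bound is achieved by test vectors with at most $(b+2)^q$ nonzero entries each.
Here $C$ depends only on $b$ and $q$.
\end{lemma}

\textbf{A Small Example.}
Let $X$ consist of the three vertices and three edges of a triangle.
Each vertex derives each of its two edges, and the two edges at a vertex together derive that vertex.
No single element is a key.
With $k=2$, the matrix $A=A(\Sigma)$ thus has size $15$ and $\tau(A)\ge2$.
Let $B$ be $\eta I_3$ plus the Gram matrix of three unit vectors that sum to zero, so $\tau(B)\ge1+\frac34$.

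Now let $\eta\to0$.
Start with the three cells $(i,\text{vertex }i)$, at total cost at most $3+o(1)$.
Row $i$ then obtains its two edges at cost $o(1)$.
Each edge column now contains two listed cells, so its third cell costs $o(1)$.
After that every row contains all three edges and can be completed at cost $o(1)$.
Hence $\Gamma(A,B)\ge\frac76-o(1)$ already for $3\times15$ weight matrices.

\subsection{The Worst Case: Combining the Two Constructions}
\label{sec:main}

Encoding the systems of Lemma~\ref{lem:rules} with $k\theta=1/N$ gives matrices for which $\tau(A)$ and $\tau(B)$ are at least $N/16$, while $\tau(A\otimes B)=\Oh(N)$.
This leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $\Gamma^*(m,n,\kappa)$ be the supremum of $\Gamma(A,B)$ over positive definite $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$ of condition number at most $\kappa$.
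Put $\mu=\min(m,n,\kappa)$.
Then
\begin{equation*}
\frac{c\,\mu}{\log^2(2\mu)}\le\Gamma^*(m,n,\kappa)\le\mu
\qquad\text{and}\qquad
\Gamma^*(m,n,\kappa)\ge c_\varepsilon\min(m,n,\kappa^{1-\varepsilon})
\end{equation*}
for every $0<\varepsilon<1$, where $c>0$ is absolute and $c_\varepsilon>0$ depends only on $\varepsilon$.
In particular, $\sup_{A,B}\Gamma(A,B)=\Theta(\min(m,n))$.
\end{theorem}

The better order is also cheap to run.
For $k=2$, the two encoded matrices have sizes $m,n=\Theta(N)$ and traces $\Oh(N)$.
Round-to-nearest has mean distortion $\tr(A)\tr(B)/12=\Oh(N^2)$, and FastKron has mean distortion $\Omega(N^2)$ under all row and column permutations.
Algorithm~\ref{alg:propagate} with the sparse test vectors of Lemma~\ref{lem:encoding} has mean distortion $\Oh(N)$ and uses $\Oh(mn)$ operations.

\citet{gptq2d} extend the fast sweep to any number of Kronecker factors.
The price then grows further.

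\begin{theorem}
\label{thm:many}
For each $q\ge2$ there is $c_q>0$ such that, for all sizes $n_1,\dots,n_q$,
\begin{equation*}
c_q\,\frac{n_1\cdots n_q}{\max_an_a}\;\le\;\sup\frac{\tau(A_1)\cdots\tau(A_q)}{\tau(A_1\otimes\dots\otimes A_q)}\;\le\;\frac{n_1\cdots n_q}{\max_an_a}.
\end{equation*}
The supremum is over positive definite $A_a\in\R^{n_a\times n_a}$.
\end{theorem}

The constants in our lower bounds are very small, and we have not optimized them.
The theorems settle which guarantees are possible for general factors.
They do not predict the price for the Hessians of a particular network.

\section{Randomly Rotated Factors}
\label{sec:rotated}

The examples above depend on the coordinate system, and many quantization pipelines randomize it by rotating $W$ on both sides.
We analyze this step for Haar-distributed rotations.

\begin{theorem}
\label{thm:rotated}
Let $A,B$ have condition numbers at most $\kappa$, where $\kappa\le\min(m,n)^{3/2}$.
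Let $U,U'$ be independent Haar orthogonal matrices.
Then, with an absolute constant $C$,
\begin{equation*}
\E\,\Gamma\big(UAU^T,\;U'BU'^T\big)\le C(1+\log\kappa)^3.
\end{equation*}
\end{theorem}

We avoid a union bound over the $(mn)!$ orders by means of a deterministic lemma, whose hypotheses concern the two factors separately.

\begin{lemma}
\label{lem:lines}
Let $r,s\ge1$ be integers with $3r\le m$ and $3s\le n$, and let $0<\delta\le\frac14$.
Suppose that all principal submatrices of $A$ of size $3s$, and of $B$ of size $3r$, have spectrum in $[1-\delta,1+\delta]$.
Suppose also that $\lambda_{\min}(A)\lambda_{\min}(B)\ge\eta$, where $0<\eta\le1$ and $64\delta^4\log(1/\eta)\le1$.
Then
\begin{equation*}
\tau(A\otimes B)\ge\frac{rs}{4e}.
\end{equation*}
\end{lemma}

To prove the lemma, we follow an arbitrary order and condition on a whole row or column as soon as it has received many cells.
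This resembles the line-by-line counting in line percolation \citep{balister2018}.
The conditioning preserves the Kronecker structure, and the cells left over are spread thinly enough to have a large determinant.
The theorem follows by applying the lemma to pairs of spectral projections of the rotated factors.
Appendix~\ref{app:rotated} contains both proofs.

We do not know whether the logarithmic factor is necessary.
In particular, it remains open whether the rotated price tends to $1$ for fixed $\kappa$ as $m,n\to\infty$.

\appendix

\section{Product Order Proofs}
\label{app:product}

\begin{proof}[Proof of Lemma~\ref{lem:rectangle}]
For (a), use the tensor product of the optimal test vectors for $p_A(j\mid J)$ and $p_B(i\mid I)$.

For (b), write $A$ and $B$ as Gram matrices of bases $(a_j)$ and $(b_i)$, so that cell $(i,j)$ corresponds to $a_j\otimes b_i$.
The cells with row in $I$ or column in $J$ span a subspace whose orthogonal complement is
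\begin{equation}
\label{eq:complement}
\mathrm{span}(a_{j'}:j'\in J)^\perp\otimes\mathrm{span}(b_{i'}:i'\in I)^\perp.
\end{equation}
The projection of $a_j\otimes b_i$ onto this complement has squared norm $p_A(j\mid J)\,p_B(i\mid I)$.
Passing to the subset $S$ can only increase the pivot.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Label the columns and rows by min-pivot orders of $A$ and $B$.
Suppose that the set $S$ of cells chosen so far is downward closed in the componentwise order.
Given $(i,j)\notin S$, choose a minimal cell $(i_0,j_0)\notin S$ with $i_0\le i$ and $j_0\le j$.
Every cell of $S$ has row less than $i_0$ or column less than $j_0$.
Lemma~\ref{lem:rectangle} and the min-pivot property of the factors give
\begin{align*}
p_{A\otimes B}((i,j)\mid S)&\ge p_A(j\mid[j_0-1])\,p_B(i\mid[i_0-1])\\
&\ge p_A(j_0\mid[j_0-1])\,p_B(i_0\mid[i_0-1])=p_{A\otimes B}((i_0,j_0)\mid S).
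\end{align*}
So the smallest pivot is attained at a minimal cell, and choosing it keeps $S$ downward closed.
For act-order, sort both diagonals.
Then $A_{j,j}B_{i,i}$ is nondecreasing in both $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By symmetry it suffices to prove the bounds $m$ and $\kappa(B)$.

In a min-pivot order of $B$, some pivot is at least $\tau(B)/m$.
Let $I$ be the set of rows chosen before it.
Then $p_B(i\mid I)\ge\tau(B)/m$ for every $i\notin I$.
Now take any order of the cells.
In each column $j$, let $(i_j,j)$ be the first cell with $i_j\notin I$.
Order the columns by the positions of these cells, and let $J_j$ be the set of columns before $j$.
Every predecessor of $(i_j,j)$ has its row in $I$ or its column in $J_j$.
By Lemma~\ref{lem:rectangle}(b), the pivots of these $n$ cells sum to at least
\begin{equation*}
\sum_jp_A(j\mid J_j)\,p_B(i_j\mid I)\ge\tau(A)\,\tau(B)/m.
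\end{equation*}

For the second bound, $A\otimes B\succeq\lambda_{\min}(B)\,A\otimes I_m$ gives $\tau(A\otimes B)\ge m\lambda_{\min}(B)\tau(A)$, while $\tau(B)\le\tr(B)\le m\lambda_{\max}(B)$.
\end{proof}

\section{Construction of the Rule Systems}
\label{app:rules}

This section proves Lemma~\ref{lem:rules}.
Let $G_L=(\Z/2^L\Z)^2$, which has $N=4^L$ \emph{points}.
We use the Margulis--Gabber--Galil expander \citep[Section~8]{hoory2006}:
for every modulus, averaging over the eight bijections that send $(x,y)$ to
\begin{equation*}
(x\pm2y,\,y),\qquad(x\pm(2y+1),\,y),\qquad(x,\,y\pm2x),\qquad(x,\,y\pm(2x+1))
\end{equation*}
has $\ell_2$ operator norm at most $\lambda=5\sqrt2/8<1$ on functions of mean zero.

\textbf{The Maps.}
Fix $t$ with $\lambda^{2t}\le1/(8q^2)$ and put $d=4\cdot8^t$.
Let $\varphi_1,\dots,\varphi_d$ list, with multiplicity, the maps
\begin{equation*}
g\mapsto2\psi(g)+\omega,
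\end{equation*}
where $\psi$ is a composition of $t$ of the eight bijections and $\omega\in\{0,1\}^2$.
They are affine maps of $\Z^2$, so they act on every $G_L$, where each is four-to-one.
They have two further properties.
\begin{enumerate}
\item[(i)] Any composition of $L$ of the maps is constant modulo $2^L$.
\item[(ii)] If $Y\subseteq G_L$ and $|Y|\le N/(2q)$, then at most $|Y|/2$ points $g$ have $\varphi_i(g)\in Y$ for at least $d/q$ indices $i$.
\end{enumerate}
Property (i) holds because each linear part is divisible by $2$.
For (ii), the operator $(Qf)(h)=\frac14\sum_\omega f(2h+\omega)$ is doubly stochastic, so it preserves the mean and does not increase the $\ell_2$ norm.
The function $g\mapsto\frac1d\sum_if(\varphi_i(g))$ is obtained by applying the expander $t$ times to $Qf$.
For $f=1_Y-|Y|/N$, its squared norm is therefore at most $\lambda^{2t}|Y|$.
At each point counted in (ii), its value is at least $1/(2q)$.
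So there are at most $4q^2\lambda^{2t}|Y|\le|Y|/2$ such points.

\textbf{The Systems.}
Write $N_a=4^{L_a}$.
The elements of $\Sigma_a$ are symbols $y(g,S)$ for $g\in G_{L_a}$ and $\emptyset\ne S\subseteq[d]$, with the identifications
\begin{equation*}
y(g,[d])=g,\qquad\qquad y(g,\{i\})=\varphi_i(g).
\end{equation*}
For every $g$ and every $S$ with $|S|\ge2$, the rules are
\begin{align*}
\text{AND:}\quad&\{y(g,S\setminus\{i\}):i\in S\}\to y(g,S)&&\text{if }|S|\equiv a\pmod q,\\
\text{OR:}\quad&\{y(g,S\setminus\{i\})\}\to y(g,S)\ \text{ for each }i\in S&&\text{otherwise}.
\end{align*}
There are at most $2^dN_a$ elements.
A point equals $\varphi_i(g)$ for at most $4d$ pairs $(i,g)$, so the width is at most $5d^2$.
We take $b=\max(2^d,5d^2)$.

\textbf{Each Factor Needs a Large Key.}
Let $K$ be a key of $\Sigma_a$.
Let $K_0$ be the set of points $g$ for which $K$ contains some $y(g,S)$ with $|S|\ge2$.
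Then $|K_0|\le|K|$, and $K_0$ includes every point in $K$.
Put $h=\lfloor N_a/(2q)\rfloor$.
We claim that $|K_0|\ge h/2$, and we may assume $|K_0|<h$.
Starting from $K\cup K_0$, derive elements one at a time, and stop when the set $Y$ of known points has size $h$.

Let $\vartheta(s)$ be one plus the number of integers in $[2,s]$ that are congruent to $a$ modulo $q$.
Fix $g\notin K_0$, and call $i$ \emph{good} if $\varphi_i(g)\in Y$.
We show by induction on $|S|$ that if $y(g,S)$ is known, then $S$ contains at least $\vartheta(|S|)$ good indices.
This is clear for $|S|=1$.
For $|S|\ge2$, the element was not given initially, so a rule derived it.
After an OR rule, some $S\setminus\{i\}$ has at least $\vartheta(|S|-1)=\vartheta(|S|)$ good indices.
After an AND rule, every $S\setminus\{i\}$ has at least $\vartheta(|S|-1)\ge1$ good indices.
Taking $i$ itself good shows that $S$ has at least $\vartheta(|S|-1)+1=\vartheta(|S|)$.

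Since $\vartheta(d)\ge1+\lfloor(d-1)/q\rfloor\ge d/q$, property (ii) gives $|Y\setminus K_0|\le h/2$, which proves the claim.
Every key is nonempty, so $|K|\ge\max(1,h/2)\ge N_a/(8q)$.

\textbf{The Product Has a Small Key.}
For a tuple of points $\mathbf g=(g_1,\dots,g_q)$, apply $\varphi_i$ and $y(\cdot,S)$ coordinatewise.
We first show that $\mathbf g$ can be derived from $\varphi_1(\mathbf g),\dots,\varphi_d(\mathbf g)$.
It suffices to derive $y(\mathbf g,S)$ from the tuples $y(\mathbf g,S\setminus\{i\})$, $i\in S$, whenever $|S|\ge2$.
Exactly one coordinate $a$ has an AND rule at size $|S|$.
For each $i\in S$, apply OR rules in all other coordinates $a'$, one after another.
This gives the tuple with $y(g_a,S\setminus\{i\})$ in coordinate $a$ and $y(g_{a'},S)$ in the others.
These $|S|$ tuples agree outside coordinate $a$, so the AND rule gives $y(\mathbf g,S)$.

Now consider the diagonal
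\begin{equation*}
K=\{(g\bmod2^{L_1},\dots,g\bmod2^{L_q}):g\in\Z^2\},\qquad\qquad|K|=\max_aN_a.
\end{equation*}
By induction on $j$, a tuple of points can be derived from $K$ if every composition of $j$ of the maps sends it into $K$.
By property (i), this covers all tuples of points when $j=\max_aL_a$.
Finally, the points form a key of each $\Sigma_a$, so all remaining tuples can be derived one coordinate at a time. \qed

\section{Encoding Proof}
\label{app:encoding}

This section proves Lemma~\ref{lem:encoding}.

\textbf{Size and Spectrum.}
There are at most $b|X|$ rules, so $M$ has at most $bk|X|$ columns.
Its entries are nonnegative, its column sums are at most $b+1$, and its row sums are at most $bk$.
Hence $\lVert M\rVert^2\le(b+1)bk$.

\textbf{Lower Bound for One Factor.}
Each pivot of $A(\Sigma)$ is at least the squared distance from the corresponding column of $M$ to the span of the earlier columns.
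Go through any order, and maintain a set $K\subseteq X$, initially empty.
We ensure that all columns seen so far are supported on the set $\overline K$ of elements derivable from $K$.

If the next column is $z_x$ with $x\notin\overline K$, its pivot is at least $1$, and we add $x$ to $K$.
If it is $u_{r,t}$ with $r=(R\to g)$, its pivot is at least $|R\setminus\overline K|$, and we add $R\setminus\overline K$ to $K$.
Afterwards $g\in\overline K$ as well, so the support condition is preserved.
At the end $K$ is a key, and $|K|$ is at most the sum of the pivots.

\textbf{Test Vectors.}
Write $[z]$ for the standard basis vector at the index of a column $z$ of $M$.
For $r=(R\to g)$, put $[R]=\sum_{x\in R}[z_x]$.
The cost of a vector $v$ is $\lVert Mv\rVert^2+\eta\lVert v\rVert^2$.
If the columns $z_x$, $x\in R$, have been listed, we can list $u_{r,1},\dots,u_{r,k-1},z_g$ using the test vectors
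\begin{equation}
\label{eq:forward}
[u_{r,1}]-[R],\qquad[u_{r,t+1}]-\rho[u_{r,t}]+(\rho-1)[R],\qquad[z_g]-\rho[u_{r,k-1}]+\rho[R].
\end{equation}
The matrix $M$ maps the first to $\rho^{1-k}e_g$, of squared norm $\theta$, and the others to zero.
The first has squared norm at most $b+1$, and the others at most $(b+2)\rho^2$.
So each costs at most $(b+2)\theta$.
If $z_g$ has been listed too, we can instead list any $u_{r,t}$ using
\begin{equation}
\label{eq:backward}
[u_{r,t}]-[R]-\rho^{t-k}[z_g].
\end{equation}
This vector lies in the kernel of $M$ and costs at most $(b+2)\eta\le(b+2)\theta$.
Finally, $[z_x]$ costs $1+\eta\le2$.

\textbf{Upper Bound for the Product.}
An index of the Kronecker product is a tuple of columns.
Its \emph{type} is the number of coordinates of the form $u_{r,t}$.
Indices of type $0$ correspond to elements of the product system.
Costs multiply under tensor products of vectors.
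We list the indices in three phases.

First, list a smallest key of the product system, at cost at most $2^q$ per index.

Second, follow a derivation from this key in which each remaining element is derived once.
When $r=(R\to g)$ is applied in coordinate $a$, list the $k$ indices with $u_{r,1},\dots,u_{r,k-1},z_g$ in that coordinate and the fixed elements in the others.
Use \eqref{eq:forward} in coordinate $a$ and standard basis vectors elsewhere.
Each cost is at most $2^q(b+2)\theta$.
No index is listed twice, because it determines the element being derived.
All indices of type $0$ have now been listed.

Third, list the remaining indices by increasing type.
Use \eqref{eq:backward} in each $u$-coordinate and standard basis vectors elsewhere.
All other indices in the support have smaller type, so this is a valid test vector.
For type $j$, its cost is at most $2^q((b+2)\theta)^j$.

There are at most $\binom qj(bk)^j\prod_a|X_a|$ indices of type $j$.
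The last two phases therefore cost at most
\begin{equation*}
C\Big(\theta+\sum_{j=1}^q(k\theta)^j\Big)\prod_a|X_a|.
\end{equation*}
Since $k\theta\le1$, this gives the claimed bound.
Each test vector is a tensor product of $q$ vectors with at most $b+2$ nonzero entries. \qed

\section{Worst-Case Proofs}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}.
For the lower bounds, we claim that there are absolute constants $c>0$ and $C_1\ge1$ such that, for all integers $k\ge2$ and powers of four $N\ge4$,
\begin{equation}
\label{eq:claim}
C_1kN\le\min(m,n)\ \text{ and }\ C_1k(kN)^{k/(k-1)}\le\kappa\quad\Longrightarrow\quad\Gamma^*(m,n,\kappa)\ge cN.
\end{equation}

Apply Lemma~\ref{lem:rules} with $q=2$ and $N_1=N_2=N$.
Encode both systems with $\eta=(kN)^{-k/(k-1)}$, so that $k\theta=1/N$.
By Lemma~\ref{lem:encoding}, the resulting matrices $A_0,B_0$ have sizes $n_0,m_0\le b^2kN$ and spectra in $[\eta,Ck]$, and
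\begin{equation*}
\tau(A_0),\ \tau(B_0)\ge N/16,\qquad\qquad\tau(A_0\otimes B_0)\le CN.
\end{equation*}
Write $n=\alpha n_0+n'$ and $m=\beta m_0+m'$ by division with remainder.
If $C_1\ge b^2$, then $\alpha,\beta\ge1$.
Let $A$ be block diagonal with $\alpha$ copies of $A_0$ and a block $\eta I_{n'}$, and define $B$ likewise.
Their condition numbers are at most $Ck/\eta$, which is at most $\kappa$ if $C_1$ is large enough.
Additivity over blocks gives $\tau(A)\ge\alpha\tau(A_0)$, $\tau(B)\ge\beta\tau(B_0)$, and
\begin{equation*}
\tau(A\otimes B)=\alpha\beta\,\tau(A_0\otimes B_0)+\eta m'\alpha\,\tau(A_0)+\eta n'\beta\,\tau(B_0)+\eta^2m'n'.
\end{equation*}
Both $\eta m'$ and $\eta n'$ are at most $\theta b^2kN=b^2$.
Dividing by $\alpha\beta\tau(A_0)\tau(B_0)$ yields $1/\Gamma(A,B)\le C/N$, which proves \eqref{eq:claim}.

For the bound with $\varepsilon$, take $k=\lceil1/\varepsilon\rceil$.
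The hypotheses of \eqref{eq:claim} hold whenever $N\le c'_\varepsilon\min(m,n,\kappa^{1-\varepsilon})$, for a suitable $c'_\varepsilon>0$.
For the bound with $\mu$, take $k=\lceil\log(2\mu)\rceil+1\le4\log(2\mu)$.
The hypotheses hold whenever $N\le\mu/(eC_1k^2)$, since then $(kN)^{1/(k-1)}\le\mu^{1/(k-1)}\le e$.
In both cases choose the largest admissible power of four.
If none is at least $4$, the claimed bound follows from $\Gamma^*\ge1$ after decreasing the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Suppose that $n_1$ is the largest size.
Proposition~\ref{prop:upper} gives
\begin{equation*}
\tau(A_1\otimes\dots\otimes A_a)\ge\tau(A_1\otimes\dots\otimes A_{a-1})\,\tau(A_a)/n_a\qquad(2\le a\le q),
\end{equation*}
and the upper bound follows.

For the lower bound, let $b$ be valid in Lemma~\ref{lem:rules} for every number of factors up to $q$.
If $n_a<8b^2$, take $A_a$ to be the identity and discard it.
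This leaves the ratio unchanged and alters the claimed bound only by a constant.
If fewer than two factors remain, the claim is trivial.

Otherwise, let $N_a$ be the largest power of four with $2b^2N_a\le n_a$.
Encode the systems of Lemma~\ref{lem:rules} with $k=2$, and pad each matrix to size $n_a$ with a block $\eta I$.
The blocks of the Kronecker product that involve padding have trace tending to zero as $\eta\to0$.
Lemma~\ref{lem:encoding} therefore bounds the denominator by $2^q\max_aN_a+o(1)$, while the numerator is at least $\prod_a\big(N_a/(8q)\big)$.
Since $N_a>n_a/(8b^2)$, the result follows.
\end{proof}

\section{Random Rotation Proofs}
\label{app:rotated}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
Fix an order of the cells and put $H=A\otimes B$.
We will find $rs$ cells whose pivots have geometric mean at least $1/(4e)$.
The inequality of arithmetic and geometric means then proves the lemma.

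\textbf{Selecting the Cells.}
Maintain sets $I$ and $J$ of \emph{removed} rows and columns, and a set $S$ of \emph{active} cells, all initially empty.
Let $Z$ be the set of all cells in removed rows or columns.
Go through the order, skipping cells that are currently in $Z$.
Every other cell is \emph{selected} and added to $S$.
If its row now has $s$ active cells, remove that row.
Otherwise, if its column now has $r$ active cells, remove that column.
The cells of a removed row or column are deleted from $S$.
Stop once $rs$ cells have been selected.

After each step, every row has fewer than $s$ active cells and every column has fewer than $r$.
Each removal of a row or column deletes $s$ or $r$ selected cells respectively, so $|I|\le r$ and $|J|\le s$ throughout.
The process does select $rs$ cells.
Otherwise it would end with every cell outside $Z$ active, and a row outside $I$ would have at least $n-s\ge2s$ active cells.

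By \eqref{eq:complement}, the Schur complement of $H_Z$ in $H$ is $A'\otimes B'$, where $A'$ and $B'$ are the Schur complements of $A_J$ in $A$ and of $B_I$ in $B$.
Taking principal submatrices or Schur complements preserves upper and lower bounds on the spectrum.
Hence the principal submatrices of $A'$ of size at most $2s$, and of $B'$ of size at most $2r$, have spectrum in $[1-\delta,1+\delta]$.
Also $A'\otimes B'\succeq\eta I$.

\textbf{Accounting for the Pivots.}
Define
\begin{equation*}
\Psi(S,Z)=\log\det H_{S\cup Z}-\log\det H_Z=\log\det(A'\otimes B')_S.
\end{equation*}
Let $p_\nu$ be the pivot of $\nu$ in the given order.
We claim that at all times
\begin{equation}
\label{eq:invariant}
\sum_{\nu\text{ selected}}\log p_\nu\ge\Psi(S,Z)-(\text{number of cells deleted from }S)\cdot\log4.
\end{equation}
When $\nu$ is selected, all its predecessors lie in $S\cup Z$.
So $\log p_\nu\ge\log p_H(\nu\mid S\cup Z)$, which is the increase of $\Psi$.
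When a row or column with active cells $R$ is removed, and $Z$ grows to $Z^+\supseteq Z\cup R$, we have
\begin{equation*}
\Psi(S,Z)=\Psi(R,Z)+\Psi(S\setminus R,Z\cup R)\ge-|R|\log4+\Psi(S\setminus R,Z^+).
\end{equation*}
For the first term, $(A'\otimes B')_R$ is a diagonal entry of one factor times a small principal submatrix of the other, so its eigenvalues are at least $(1-\delta)^2>\frac14$.
The second term is a sum of logarithms of pivots, which can only decrease under further conditioning.
This proves \eqref{eq:invariant}.

\textbf{The Remaining Active Cells.}
At the end, write $A'=I+E$ and $B'=I+F$.
Then
\begin{equation*}
(A'\otimes B')_S=\big[I+(E\otimes I)_S+(I\otimes F)_S\big]+(E\otimes F)_S.
\end{equation*}
The matrices $(E\otimes I)_S$ and $(I\otimes F)_S$ are block diagonal by rows and by columns respectively, and each has norm at most $\delta$.
So the bracket is $\succeq\frac12I$.

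To bound the last term, fix $(i,j)\in S$.
Any $s$ entries in row $j$ of $E$ lie in a principal submatrix of size at most $s+1$, so their squares sum to at most $\delta^2$.
Let $J_0$ index the $s$ entries of largest magnitude.
Then $E_{j,j'}^2\le\delta^2/s$ for $j'\notin J_0$.
Define $I_0$ in the same way from row $i$ of $F$, with $r$ in place of $s$.
Split $S$ into four parts according to membership in $I_0$ and $J_0$.
Since $S$ has at most $s$ cells per row, $r$ cells per column, and $rs$ cells in total,
\begin{equation*}
\sum_{(i',j')\in S}E_{j,j'}^2F_{i,i'}^2\le\delta^4+s\cdot\frac{\delta^2}{s}\cdot\delta^2+r\cdot\frac{\delta^2}{r}\cdot\delta^2+rs\cdot\frac{\delta^4}{rs}=4\delta^4.
\end{equation*}
Thus $\lVert(E\otimes F)_S\rVert_F^2\le4\delta^4|S|$, and at most $64\delta^4|S|$ eigenvalues of this matrix are below $-\frac14$.
By Weyl's inequality, at most that many eigenvalues of $(A'\otimes B')_S$ are below $\frac14$.
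All of them are at least $\eta$, so
\begin{equation*}
\Psi(S,Z)\ge-|S|\log4-64\delta^4|S|\log(1/\eta)\ge-|S|\log(4e).
\end{equation*}
With \eqref{eq:invariant}, the logarithms of the $rs$ selected pivots sum to at least $-rs\log(4e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotated}]
By Proposition~\ref{prop:upper}, we may assume that $m$ and $n$ exceed a large absolute constant.
Write $\tilde A,\tilde B$ for the rotated factors and $\ell=1+\log\kappa$.
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, put $\lambda_{n+1}=0$ and $w_k=\lambda_k-\lambda_{k+1}$, and define
\begin{equation*}
\sigma(A)=\frac1n\sum_{j=1}^n(2j-1)\lambda_j=\frac1n\sum_{k=1}^nw_kk^2.
\end{equation*}
Define $\sigma(B)$ likewise.

\textbf{Upper Bound for One Factor.}
We show $\E\,\tau(\tilde A)\le24\,\sigma(A)$ by a calculation that is standard for randomized range finders \citep{halko2011}.
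Let $G=QR$ be the QR decomposition, with positive diagonal, of an $n\times n$ standard Gaussian matrix.
Then $Q$ is Haar distributed and independent of $R$, and $\E R_{t+1,t+1}^2=n-t$.
With $\Lambda=\mathrm{diag}(\lambda_j)$, we may take $\tilde A=Q^T\Lambda Q$.
Let $p_1,\dots,p_n$ be its pivots in the natural order.
Then $R_{t+1,t+1}^2\,p_{t+1}$ is the squared distance from column $t+1$ of $\Lambda^{1/2}G$ to the span of the first $t$ columns.

Put $h=\max(0,\lfloor(t-1)/2\rfloor)$.
Let $x\in\R^t$ be the coefficient vector of least norm with which the first $t$ columns of $G$ reproduce the top $h$ entries of column $t+1$.
If $h=0$, then $x=0$.
Otherwise the mean of the inverse Wishart distribution gives $\E\lVert x\rVert^2=h/(t-h-1)\le1$.
The vector $x$ is independent of the other rows of $G$, so each other entry of the residual has second moment $1+\E\lVert x\rVert^2\le2$.
Hence
\begin{equation*}
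(n-t)\,\E p_{t+1}\le2\sum_{j>h}\lambda_j=2\sum_{j\ge t/2}\lambda_j.
\end{equation*}
Summing over $0\le t\le n/2$ bounds the expected sum of these pivots by $\frac4n\sum_j(2j+1)\lambda_j\le12\,\sigma(A)$.
The indices of $\tilde A$ are exchangeable, so $\E p_t$ is nonincreasing in $t$.
The remaining pivots therefore contribute at most as much again.

\textbf{Small Submatrices of the Spectral Projections.}
Write $\tilde A=\sum_kw_kP_k$, where $P_k$ is the projection onto the first $k$ rotated eigenvectors.
Each $P_k$ is a uniformly random projection of rank $k$.
Call $k$ \emph{large} if $k\ge n/\sqrt\kappa$.
The other ranks contribute at most $\lambda_1n/\kappa\le\lambda_nn$ to $\sigma(A)$, and $\lambda_nn$ is the contribution of $k=n$.
So the large ranks account for at least half of $\sigma(A)$.

Set $\delta=\ell^{-1/4}/5$ and $s_k=\lfloor c_1k\ell^{-3/2}\rfloor$, where $c_1\le\frac13$ is a small absolute constant.
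Since $\kappa\le n^{3/2}$, every large $k$ is at least $n^{1/4}$, and $\ell\le1+\frac32\log n$.
For large $n$, we thus have $s_k\ge\frac12c_1k\ell^{-3/2}\ge1$.

We use the net argument of \citet{baraniuk2008}.
For a fixed unit vector $v$ and $0<\varepsilon<1$, the concentration bound of \citet{dasgupta2003} gives
\begin{equation*}
\Pr\big[\,|\tfrac nkv^TP_kv-1|>\varepsilon\,\big]\le2e^{-k\varepsilon^2/12}.
\end{equation*}
The unit sphere of $\R^t$ has a $\frac14$-net of size at most $9^t$.
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
Take $t=3s_k$ and $\varepsilon=\delta/4$.
All principal submatrices of $\frac nkP_k$ of size $3s_k$ are then within $\delta/2$ of the identity, except with probability at most
\begin{equation*}
2(9en/t)^te^{-k\delta^2/192}.
\end{equation*}
The function $t\log(9en/t)$ is increasing for $t\le n$.
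Using $t\le3c_1k\ell^{-3/2}$ and $n/k\le\sqrt\kappa$, we get
\begin{equation*}
t\log(9en/t)\le3c_1\log(3e/c_1)\,k\ell^{-1/2}\le k\delta^2/384
\end{equation*}
if $c_1$ is small enough.
The probability of failure for some large $k$ is therefore at most $2n\exp(-n^{1/4}\delta^2/384)\le1/n$.
The same argument applies to $\tilde B=\sum_{k'}w'_{k'}P'_{k'}$, with $r_{k'}=\lfloor c_1k'\ell^{-3/2}\rfloor$ and failure probability at most $1/m$.

\textbf{Lower Bound for the Product.}
Suppose that no failure occurs.
For large $k,k'$, put
\begin{equation*}
A_k=\frac nkP_k+\frac{\delta}{2\kappa}I,\qquad\qquad B_{k'}=\frac m{k'}P'_{k'}+\frac{\delta}{2\kappa}I.
\end{equation*}
These matrices satisfy the hypotheses of Lemma~\ref{lem:lines} with $s=s_k$, $r=r_{k'}$ and $\eta=(\delta/2\kappa)^2$, because
\begin{equation*}
64\delta^4\log(1/\eta)=\frac{128}{625\,\ell}\log(10\kappa\ell^{1/4})\le\frac{384}{625}<1.
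\end{equation*}
Since $\sum_kw_k=\lambda_1\le\kappa\lambda_n$, we have
\begin{equation*}
2\tilde A\succeq\sum_kw_k\Big(P_k+\frac1\kappa I\Big)\succeq\sum_{k\text{ large}}w_k\frac knA_k,
\end{equation*}
and likewise for $\tilde B$.
Monotonicity and superadditivity of $\tau$ now give
\begin{equation*}
\tau(\tilde A\otimes\tilde B)\ge\frac14\sum_{k,k'\text{ large}}w_kw'_{k'}\,\frac{kk'}{nm}\cdot\frac{s_kr_{k'}}{4e}\ge c\,\ell^{-3}\sigma(A)\,\sigma(B).
\end{equation*}
In case of failure, we use $\Gamma\le\min(m,n)$.
By independence of the rotations,
\begin{equation*}
\E\,\Gamma(\tilde A,\tilde B)\le\frac{\ell^3\,\E\tau(\tilde A)\,\E\tau(\tilde B)}{c\,\sigma(A)\,\sigma(B)}+\min(m,n)\Big(\frac1m+\frac1n\Big)\le\frac{24^2}{c}\,\ell^3+2.\qedhere
\end{equation*}
\end{proof}

\end{document}
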